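# Polarization Time of Leader-Driven Reciprocal Signed Networks With Asynchronous Trust Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Cheng, Shao, Wang and Sheng proved that a leader polarizes a structurally balanced network in which trust falls, and distrust rises, with the opinion difference. This paper bounds the time that this takes when ties are reciprocal, weights lie in a fixed interval $[1,\rho]$ with $\rho>1$, and self-confidence is bounded away from 0 and 1. Suppose that each of $n$ followers updates at least once in every $h\ge2$ steps, and that at most $q\le n$ distinct weight functions occur. For large $n$, the worst-case time to halve the disagreement lies between $h\exp(c\sqrt{qn}/\log^3n)$ and $h\exp(C\sqrt{qn\log n})$. For one common trust function it is therefore $h\exp(n^{1/2+o(1)})$. With no limit on $q$, it is $h\rho^n$ up to polynomial factors. This order is attained on a path of trust edges that needs only $O(n^2\log n)$ steps under synchronous updates. If the trust functions are $L$-Lipschitz, the time is polynomial in $n$, $h$ and $LR$, where $R$ is the initial disagreement, however steep the distrust functions are.

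## I. Introduction

Agents in a social network revise their opinions by weighing those of their neighbors. The DeGroot model [2] describes this process among agents who trust each other. The Altafini model [3] adds distrust and predicts that a structurally balanced network splits into two camps. Such a prediction is informative only if the split occurs in a reasonable time.

Shi *et al.* [1] introduced an opinion leader, let each weight be a bounded monotone function of the opinion difference, and allowed asynchronous updates. Their Theorem 1 establishes polarization on balanced networks. Its proof contracts the error by $1-\epsilon^{ph}$ every $ph$ steps, where $p$ is the depth of the network, $h$ bounds the time between updates, and $\epsilon<1$ bounds the averaging coefficients from below. The resulting time bound is exponential in $ph$. On directed graphs, exponential time occurs even with constant weights [4]. The natural place to seek an improvement is therefore the class of reciprocal networks.

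Several results suggest a polynomial answer for that class. On undirected graphs, polynomial bounds are known for asynchronous DeGroot dynamics [5], for approximate stabilization of bounded-confidence dynamics under synchronous [6] or random [7] updates, and for nonlinear $\ell^p$ relaxation [8], [9]. Undirected averaging can be exponentially slow [10], [11], and bounded time-varying weights can give a random walk a drift [12]. In those examples, however, the changes of graph or weights are imposed from outside. In [1] the graph is fixed and the opinions generate the weights. We know of no earlier superpolynomial lower bound or general subexponential upper bound for reciprocal networks in this setting.

This paper obtains both. Its results, for balanced reciprocal networks with bounded weights and self-confidence bounded away from 0 and 1, are as follows.

I) With $q\le n$ weight functions and $h\ge2$, the logarithm of the worst-case number of $h$-step rounds is $\sqrt{qn}$, up to powers of $\log n$ (Theorems 1 and 5). The upper bound is linear in $h$. The lower bound shows that no bound polynomial in $n$ holds, even with a single continuous trust function and weights within one percent of each other.

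II) With edge-dependent functions, the exact exponential base is the weight ratio $\rho$ (Theorems 1 and 4). The extremal path polarizes in polynomial time when $h=1$ (Theorem 3), so passing from $h=1$ to $h=2$ can cost an exponential factor.

III) Trust and distrust play different roles. Superpolynomial slowness requires trust functions that are steep relative to the initial disagreement, whereas the steepness of the distrust functions does not enter the bound (Theorem 2).

Sections II and III set up the model. Sections IV and V prove the upper and lower bounds. Section VI gives an example, and Section VII lists what remains open.

## II. Preliminaries

### A. Notation

Inequalities between vectors hold entrywise. The total variation of a function $F$ on an interval $I$ is $\operatorname{Var}(F;I)$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the parameters $\rho$ and $\eta$ of Section III.

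### B. Signed social network

The network is a connected simple undirected graph on a leader $v_0$ and followers $v_1,\dots,v_n$, with $n\ge2$. It has $m$ edges, and $p$ is the largest distance from the leader. Agent $v_i$ has neighbor set $\mathscr N_i$ and degree $k_i$. An edge has sign $a_{ij}=a_{ji}=1$ (trust) or $-1$ (distrust).

Throughout, the network is *structurally balanced*: $a_{ij}=\sigma_i\sigma_j$ for some $\sigma_i\in\{\pm1\}$ with $\sigma_0=1$. We allow all the $\sigma_i$ to be equal.

### C. Asynchronous interaction

An *$h$-schedule* assigns update times to the followers so that each follower updates at least once in any $h$ consecutive steps. The case $h=1$ is synchronous.

## III. Model Formulation

The leader keeps the opinion $x_0=b$. A follower keeps its opinion except at its update times, when it applies the rule of [1, Eqs. (3)–(4)]:

$$x_i[t+1]=\theta_ix_i[t]+(1-\theta_i)\frac{\sum_{j\in\mathscr N_i}a_{ij}f_{ij}(|x_i[t]-x_j[t]|)\,x_j[t]}{\sum_{j\in\mathscr N_i}f_{ij}(|x_i[t]-x_j[t]|)}.$$

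Fix $\rho>1$ and $0<\eta\le1/2$, and put $\Lambda=\rho/\eta$. The following assumptions are in force throughout.

**Assumption 1.** The functions $f_{ij}=f_{ji}$ map $[0,\infty)$ into $[1,\rho]$. They are nonincreasing on trust edges and nondecreasing on distrust edges.

**Assumption 2.** Every follower has $\theta_i\in[\eta,1-\eta]$.

As in [3], set $y_i=\sigma_ix_i$. With the symmetric weights $w_{ij}(u,v)=f_{ij}(|u-a_{ij}v|)$, an update becomes

$$y_i[t+1]=y_i+\frac{1-\theta_i}{d_i}\sum_{j\in\mathscr N_i}w_{ij}(y_i,y_j)(y_j-y_i),\qquad d_i=\sum_{j\in\mathscr N_i}w_{ij}(y_i,y_j),\tag{1}$$

where the right side is evaluated at time $t$.

**Definition 1.** The *disagreement* is $D[t]=\max_i|y_i[t]-b|$, and $R=D[0]>0$. For $0<\delta\le1/2$, the *polarization time* is $T(\delta)=\min\{t:D[t]\le\delta R\}$.

*Remark 1.* Updates are convex combinations, so $D[t]$ is nonincreasing. The model is invariant under $y\mapsto-y$, so it suffices to bound opinions from above. The substitution does not erase the signs: a trust weight depends on $y_i-y_j$, and a distrust weight on $y_i+y_j$.

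## IV. Discussion on Upper Bounds

We enclose the trajectory in a decreasing sequence of boxes, as is customary for asynchronous iterations [13]. Progress is measured by a sum of coordinates, as in the treatment of Lipschitz learning in [8, Sec. 3]. Unlike the dynamics in [8], rule (1) need not preserve order. We therefore replace each interaction by the upper envelope

$$\psi_{ij}(u,v)=\sup_{\alpha,\beta\ge0}w_{ij}(u-\alpha,v-\beta)\,(v-u-\beta-\eta\alpha).\tag{2}$$

Two properties follow directly from (2).

- **(P1)** $\psi_{ij}(u,v)\ge w_{ij}(u,v)(v-u)$, and $\psi_{ij}(u,v)$ lies between $v-u$ and $\rho(v-u)$.
- **(P2)** $\psi_{ij}(u-\alpha,v-\beta)\le\psi_{ij}(u,v)+(1+\eta)\rho\alpha$ for all $\alpha,\beta\ge0$.

Write $\Psi_i(z)=\sum_{j\in\mathscr N_i}\psi_{ij}(z_i,z_j)$. Suppose that $b\le M_0<M$ and that all $y_i[t_0]\le M$. The *barrier* from $M$ to $M_0$ is the sequence given by

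$$z_0^s=M_0,\qquad z_i^0=M,\qquad z_i^{s+1}=z_i^s+\frac{\Psi_i(z^s)}{\Lambda k_i}\quad(i\ge1).\tag{3}$$

By (P1), $z_i^{s+1}$ is a convex combination of $z_i^s$ and the neighboring values, and each neighbor has coefficient at least $1/(\Lambda k_i)$. In particular, all entries stay in $[M_0,M]$.

**Lemma 1.** For every $s$, we have $\Psi_i(z^s)\le0$ at all followers, and $y[t]\le z^s$ for all $t\ge t_0+sh$.

*Proof.* By (P1), $\Psi_i(z^0)\le0$. If $\Psi_i(z^s)\le0$ at all followers, then $z^{s+1}\le z^s$, and (P2) gives

$$\Psi_i(z^{s+1})\le\big(1-\eta(1+\eta)\big)\Psi_i(z^s)\le0.$$

Now suppose that $y[t]\le z^s$ and that $v_i$ updates at time $t$. Put $\alpha=z_i^s-y_i[t]$. Taking $\beta=z_j^s-y_j[t]$ in (2) yields

$$w_{ij}(y_i,y_j)(y_j-y_i)\le\psi_{ij}(z_i^s,z_j^s)+(1+\eta)w_{ij}(y_i,y_j)\alpha.$$

Since $(1-\theta_i)(1+\eta)\le1$ and $(1-\theta_i)/d_i\ge1/(\Lambda k_i)$, we obtain

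$$y_i[t+1]\le z_i^s-\alpha+(1-\theta_i)(1+\eta)\alpha+\frac{1-\theta_i}{d_i}\Psi_i(z^s)\le z_i^{s+1}.$$

Thus $y\le z^s$ persists, and a follower remains below $z_i^{s+1}$ once it has updated. All followers update within $h$ steps. ∎

Fix a barrier vector $z$. For an edge $e=v_iv_j$ with $z_i\le z_j$, define its *gap* and its *excess* by

$$g_e=z_j-z_i,\qquad \chi_e=\psi_{ij}(z_i,z_j)+\psi_{ij}(z_j,z_i).$$

By (P1), $0\le\chi_e\le(\rho-1)g_e$.

**Lemma 2.** Let $e=v_iv_j$ have gap $g$ and weight function $f$.

(a) If $e$ is a trust edge, then $\chi_e\le g\,[f(g/\rho)-f(\Lambda g)]$.

(b) If $e$ is a distrust edge and $\zeta=z_i+z_j$, then $\chi_e\le g\operatorname{Var}\big(f(|\cdot|);[\zeta-(\Lambda-2)g,\zeta]\big)$.

(c) If $f$ is $L$-Lipschitz and $Lg\le\eta$, then $\chi_e=0$.

*Proof.* Put $\Delta=\beta+\eta\alpha$, and let $w'$ denote the weight in (2). At the lower end of $e$, the terms of (2) are $w'(g-\Delta)$. By (P1), only those with $\Delta\le(1-1/\rho)g$ matter. At the upper end the terms are $-w'(g+\Delta)$, and only those with $\Delta\le(\rho-1)g$ matter. In both cases $\alpha+\beta\le(\Lambda-2)g$.

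Hence $\chi_e$ is at most $g$ times the difference between the supremum of the relevant weights at the lower end and their infimum at the upper end. This proves (b). On a trust edge, the argument of $f$ is at least $g-\Delta\ge g/\rho$ at the lower end and at most $\Lambda g$ at the upper end. This proves (a).

For (c), put $w=w_{ij}(z_i,z_j)$. Then

$$w'(\pm g-\Delta)\le\pm wg+Lg(\alpha+\beta)-\Delta\le\pm wg.$$

The two envelopes are therefore $wg$ and $-wg$. ∎

Relabel the followers so that $z_1\ge\dots\ge z_n$, and place the leader last. Let $E_r$ be the set of edges from $v_r$ to later agents. Let $C_r\supseteq E_r$ be the set of edges leaving $\{v_1,\dots,v_r\}$. Define

$$U_0=-\sum_{i=1}^n\Psi_i(z),\qquad U_r=U_{r-1}+\sum_{e\in E_r}\chi_e.$$

**Lemma 3.** For $1\le r\le n$,

$$\sum_{e\in C_r}g_e\le U_{r-1}.\tag{4}$$

If every vector of the barrier satisfies $U_{n-1}\le AU_0$, then all $y_i[t]\le(M+M_0)/2$ for $t\ge t_0+h\lceil4\Lambda mpA\rceil$.

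*Proof.* Sum $\Psi_i(z)$ over $1\le i\le r$. The result is at least $-U_0$ by Lemma 1. Edges with both ends in $\{v_1,\dots,v_r\}$ contribute their excesses, which total at most $U_{r-1}-U_0$. Each $e\in C_r$ contributes at most $-g_e$. This proves (4).

Every gap is thus at most $U_{n-1}$, so $z_1-M_0\le pAU_0$. The nonnegative sum $\sum_{i\ge1}k_i(z_i-M_0)$ starts at no more than $2m(M-M_0)$. By (3), it falls by $U_0/\Lambda$ in each iteration. While $z_1>(M+M_0)/2$, this decrease exceeds $(M-M_0)/(2\Lambda pA)$. That can happen for fewer than $4\Lambda mpA$ iterations. Lemma 1 completes the proof. ∎

**Theorem 1.** Suppose that at most $q$ distinct weight functions occur, and put $H=\ln(\rho\Lambda n^2)$. Under every $h$-schedule,

$$T(\delta)\le h\,\lceil4\Lambda mpA\rceil\,\lceil\log_2(1/\delta)\rceil,\qquad A=\min\Big\{\rho^{n-1},\ \exp\big(\rho+2\sqrt{\rho qnH}\big)\Big\}.$$

*Proof.* We show that every barrier vector satisfies $U_{n-1}\le AU_0$. Repeated use of Lemma 3 with $M_0=b$ then proves the theorem.

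By (4), $U_r\le\rho U_{r-1}$. This gives the first bound, and also settles the case $U_0=0$.

For the second bound, define $V(s)$ as a sum over the distinct weight functions. A trust function $f$ contributes $\operatorname{Var}(f;[0,s])$. A distrust function contributes $\operatorname{Var}(f(|\cdot|);[2z_1-s,2z_1])$. Then $V$ is nondecreasing and $0\le V\le2\rho q$.

Fix $r<n$ and write $U=U_{r-1}$. Every cut $C_{r'}$ with $r'<r$ is nonempty, so (4) gives $z_{r'}-z_{r'+1}\le U$. For an edge $e\in E_r$, the sum $\zeta$ of its end values therefore satisfies $g_e\le2z_1-\zeta\le2nU$. Parts (a) and (b) of Lemma 2 now give

$$\chi_e\le g_e\big[V((2n+\Lambda)U)-V(g_e/\rho)\big].$$

The edges of $E_r$ with $g_e<U/n^2$ have total excess at most $\rho U/n$. Applying (4) to the others, we get

$$\lambda_r:=\ln\frac{U_r}{U_{r-1}}\le\frac\rho n+V\big((2n+\Lambda)U\big)-V\Big(\frac U{\rho n^2}\Big).$$

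Since $U_r\le\rho U$ and $e^H\ge\max\{2n+\Lambda,\rho^2n^2\}$, it follows that

$$\lambda_r\le\frac\rho n+V(e^{x+H})-V(e^{x-H})\qquad\text{for all }x\in[\ln U_{r-1},\ln U_r].$$

Integrate over this interval, which has length $\lambda_r$, and sum over $r$. The integral of $V(e^{x+H})-V(e^{x-H})$ over $\mathbb R$ is at most $4\rho qH$. With $X=\sum_{r<n}\lambda_r$, the Cauchy–Schwarz inequality gives

$$X^2\le n\sum_{r<n}\lambda_r^2\le\rho X+4\rho qnH.$$

Hence $\ln(U_{n-1}/U_0)=X\le\rho+2\sqrt{\rho qnH}$. ∎

A steep part of a distrust function acts only at particular opinion levels, and the barrier passes each level once. This is the idea behind the next theorem.

**Theorem 2.** Suppose that the trust functions are $L$-Lipschitz. The distrust functions need only satisfy Assumption 1. Under every $h$-schedule,

$$T(\delta)\le Chmp\,\big(LR+mp\log n\,\log(1/\delta)\big).$$

*Proof.* Suppose that the disagreement is at most $D$. We lower an upper bound $M$ on the $y_i$, in phases, from $b+D$ until $M\le b+D/2$.

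Let $W(I)$ be the sum of $\operatorname{Var}(f_e(|\cdot|);I)$ over all distrust edges, so that $W(\mathbb R)\le2\rho m$. Put

$$\varepsilon_j=2^{-j}\min\{D/2,\eta/L\},\qquad j_*=\lceil p\log_2(\Lambda n)\rceil,$$

with $\eta/0=\infty$. The *type* of a phase starting at $M$ is the least $j$ with $0\le j<j_*$ and $W([2M-\Lambda\varepsilon_j,2M])\le1$. If there is no such $j$, the type is $j_*$.

*Part I: A phase of type $j$ lowers $M$ by $\varepsilon_j/2$ within $h\lceil12\Lambda mp\rceil$ steps.*

For $j<j_*$, use the barrier from $M$ to $M-\varepsilon_j\ge b$. Trust edges have no excess, by Lemma 2(c). All intervals in Lemma 2(b) lie inside $[2M-\Lambda\varepsilon_j,2M]$. By (4),

$$U_r\le U_{r-1}\Big(1+\sum_{\text{distrust }e\in E_r}\operatorname{Var}\big(f_e(|\cdot|);[2M-\Lambda\varepsilon_j,2M]\big)\Big).$$

Thus $U_{n-1}\le\exp(1)\,U_0\le3U_0$, and Lemma 3 applies.

For $j=j_*$, use the barrier from $M$ to $b$. Following (3) along a shortest path from the leader gives

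$$M-z_i^p\ge(\Lambda n)^{-p}(M-b)\ge\varepsilon_{j_*}.$$

Lemma 1 then gives the claim.

*Part II: Counting the phases.*

There are at most $1+D/\varepsilon_0=O(1+LD)$ phases of type 0. A phase of type $j\ge1$ has $W([2M-2\Lambda\varepsilon_j,2M])>1$. For fixed $j$, the right endpoints of these intervals are at least $\varepsilon_j$ apart. The intervals therefore split into $\lceil2\Lambda\rceil+1$ families of disjoint intervals, each with at most $2\rho m$ members.

One halving thus takes $O(LD+mp\log n)$ phases. Summing over $D=R,R/2,\dots$ proves the theorem. ∎

For comparison with Section V, we record a synchronous bound. Its proof adapts the standard concave-energy argument of [14], which is also used for bounded confidence in [6], [7].

**Theorem 3.** If $h=1$ and all distrust functions are constant, then

$$T(\delta)\le\big\lceil2\rho\Lambda mp\,\ln(4\rho mp/\delta^2)\big\rceil.$$

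*Proof.* Define

$$\mathcal E(y)=\sum_{e=v_iv_j}\int_0^{(y_i-y_j)^2}f_e(\sqrt s)\,ds.$$

Let $Q(u)=\sum_ew_e(u_i-u_j)^2$, with the weights frozen at the current state $y$. Put $\Phi_i=\sum_jw_{ij}(y_j-y_i)$. The step is $\Delta_i=(1-\theta_i)\Phi_i/d_i$, with $\Delta_0=0$. Each integral is concave in its upper limit, and $Q(\Delta)\le2\sum_id_i\Delta_i^2$. Hence

$$\mathcal E(y+\Delta)-\mathcal E(y)\le Q(y+\Delta)-Q(y)\le-2\sum_{i\ge1}\theta_i(1-\theta_i)\frac{\Phi_i^2}{d_i}\le-\eta\sum_{i\ge1}\frac{\Phi_i^2}{d_i}.$$

We have $Q(y)=-\sum_{i\ge1}\Phi_i(y_i-b)$ and $(y_i-b)^2\le pQ(y)$. By Cauchy–Schwarz, $\sum_{i\ge1}\Phi_i^2/d_i\ge Q(y)/(2\rho mp)$. Since $\mathcal E(y)\le\rho Q(y)$, the energy contracts by the factor $1-1/(2\rho\Lambda mp)$ at each step. Finally, $\mathcal E(y[0])\le4\rho mR^2$ and $D[t]^2\le p\,\mathcal E(y[t])$. ∎

## V. Discussion on Lower Bounds

In this section all edges are trust edges, $b=0$, and all followers have the same self-confidence $\theta\in[\eta,1-\eta]$. Put $\gamma=1/(1-\theta)$ and $\kappa=\gamma-1/2>1/2$. By (1), an update lowers $y_i$ by exactly 1 if and only if

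$$\sum_{j\in\mathscr N_i}f_{ij}(|y_j-y_i|)\,(y_j-y_i+\gamma)=0.\tag{5}$$

We construct very tall profiles in which every update has this effect. Equal displacements also appear in the dumbbell example of [7]. The mechanism here is that alternating updates make the two ends of an edge read its weight at different opinion differences.

Assign a *height* $P_i$ to each follower. Consider an edge between followers with function $f$ and height difference $g\ge1/2$. Define its *pull* on the lower end and its *drag* on the upper end by

$$F^\uparrow=f(g-\tfrac12)(g+\kappa),\qquad F^\downarrow=f(g+\tfrac12)(g-\kappa).$$

A follower is *poised* if the total pull on it equals the total drag on it.

**Lemma 4.** Suppose that the following hold.

- The followers induce a bipartite graph whose edges have height differences at least $1/2$.
- The follower $v_1$ is the lowest, is the leader's only neighbor, and has total pull $J>0$.
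- All other followers are poised.
- For some $\omega>1$, we have $f_{10}(s)=J/(s-\gamma)$ whenever $J/\omega\le s-\gamma\le J$.

Then, for every $h\ge2$, some $h$-schedule and initial opinions give $T(1/2)\ge\lfloor h/2\rfloor(1-1/\omega)J$.

*Proof.* Shift the heights so that $P_1=J+\kappa$. Let the color class of $v_1$ update at even times and the other class at odd times. We claim that, for $0\le t\le(1-1/\omega)J$,

$$y_i[t]=\begin{cases}P_i-t/2+1/2,&\text{if }v_i\text{ updates at time }t,\\ P_i-t/2,&\text{otherwise.}\end{cases}\tag{6}$$

Take (6) at $t=0$ as the initial condition. If (6) holds at time $t$, an updating follower sees $y_j-y_i=P_j-P_i-1/2$ on each edge to another follower. The corresponding term of (5) is $F^\uparrow$ for a higher neighbor and $-F^\downarrow$ for a lower one. So (5) holds at every updating follower other than $v_1$.

When $v_1$ updates, $y_1[t]-\gamma=J-t/2\in[J/\omega,J]$. The leader's term in (5) is then $-J$, which cancels the pull. This proves (6) by induction.

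We have $R\ge y_1[0]>J+1$. In the stated time range, each opinion has fallen by at most $(t+1)/2<R/2$. This proves the lemma for $h=2$. For larger $h$, insert $\lfloor h/2\rfloor-1$ idle steps before every step. ∎

**Theorem 4.** For every $n\ge2$, there is a path of $n$ followers, with the leader at one end and continuous trust functions, such that for every $h\ge2$ some $h$-schedule and initial opinions give

$$T(1/2)\ge\lfloor h/2\rfloor(\rho-1)\rho^{n-2}.$$

With $h=1$, the same network has $T(1/2)=O(n^2\log n)$ from all initial opinions.

*Proof.* Define the height differences $g_k=P_{k+1}-P_k$ by

$$g_{n-1}=\kappa,\qquad g_{k-1}=\kappa+\rho(g_k+\kappa).$$

Give the edge $v_kv_{k+1}$ the function that equals $\rho$ up to $g_k-1/2$, equals 1 from $g_k+1/2$ on, and is linear in between. Its pull is $\rho(g_k+\kappa)$ and its drag is $g_k-\kappa$. Thus $v_2,\dots,v_n$ are poised, and

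$$J=\rho(g_1+\kappa)\ge2\kappa\rho^{n-1}\ge\rho^{n-1}.$$

On the leader's edge, use $J/(s-\gamma)$ for $J/\rho\le s-\gamma\le J$, extended by constants on both sides. Apply Lemma 4 with $\omega=\rho$. The last assertion follows from Theorem 3. ∎

*Remark 2.* These functions are $L$-Lipschitz with $L=\rho$. Since $g_k\le J\rho^{-k}$, we have $R=O(J)$. Hence $T(1/2)\ge chLR$, with $LR$ exponential in $n$. The term $LR$ in Theorem 2 therefore cannot be replaced by a smaller power of $LR$, even at the cost of polynomial factors in $n$.

The path uses a separate function on each edge. A shared function has total decrease at most $\rho-1$, which must be divided among many scales. We divide it into $K$ small ramps and reuse each ramp on about $K$ edges. This is the source of the square root.

**Theorem 5.** Let $n$ be sufficiently large in terms of $\rho$ and $\eta$, and let $1\le q\le n$. There is a network of trust edges, with at most $n$ followers and at most $q$ distinct weight functions, all continuous, such that for every $h\ge2$ some $h$-schedule and initial opinions give

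$$T(1/2)\ge\lfloor h/2\rfloor\exp\big(c\sqrt{qn}/\log^3n\big).$$

*Proof.* Let $B=\lceil2\ln n\rceil$, and let $\Pi$ be the product of the odd primes up to $B$. The prime number theorem gives $\ln\Pi\sim B$, so $\Pi\ge n$ for large $n$. Put

$$K=\big\lfloor c_1\sqrt{n/q}\,/B^3\big\rfloor,$$

where $c_1\in(0,1)$ is a small constant fixed in Part III.

If $K=0$, then $q\ge c_1\sqrt{qn}/B^3$, and Theorem 4 with $q$ followers suffices. Assume from now on that $K\ge1$.

*Part I: The weight functions.* Define

$$\omega=\frac{1+\rho}2,\qquad\nu=\frac{\rho-\omega}K,\qquad J_0=2\kappa\rho\lfloor n/2\rfloor,\qquad S_k=\frac{J_0(2B)^{k-1}}{2\rho B}\quad(k\ge1).$$

Then $\nu\ge c/\sqrt n$ and $S_k\ge cn/B$.

For $1\le a\le q$, let $f_a$ start at the value $\rho$. It decreases linearly by $\nu$ on each interval $[S_k,S_k+2]$ with $(a-1)K<k\le aK$, and is constant between and after these intervals. Its final value is $\omega$.

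The network is built from the top down. Begin with one follower, called the *terminal*. Attach $\lfloor n/2\rfloor$ leaves at height $\kappa$ above it, using $f_1$. The leaves are poised because their drag is zero. The pull on the terminal is $J_0=2\rho BS_1$.

*Part II: One stage.* Suppose that all followers except the terminal $u$ are poised, and that the pull $J$ on $u$ satisfies

$$2\rho BS_k\le J<2\rho BS_{k+1}\qquad\text{for some }k\le qK.\tag{7}$$

We add $O(B^4)$ followers so that $u$ becomes poised and the new terminal has pull at least $J+\nu S_k/2$.

Write $S=S_k$. Let $f$ be the function with a ramp at $S$, and let $w=f(S)$. Then $f=w$ on $[S/(2B)+2,S]$. Choose a multiple $\Gamma$ of $1/\Pi$ with

$$\big|w(1+\Gamma)-3\nu/4-J/S\big|\le\rho/n.\tag{8}$$

By (7), $\Gamma\ge B$ and $\Gamma=O(B^2)$.

The Chinese remainder theorem gives integers $0\le n_\ell<\ell$, indexed by the odd primes $\ell\le B$, such that $\Gamma-\sum_\ell n_\ell/\ell$ is an integer. This integer is nonnegative because $\Gamma\ge B$. After increasing $n_3$, we may therefore assume that

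$$\Gamma=\sum_\ell\frac{n_\ell}{\ell},\qquad N:=\sum_\ell n_\ell\,\ell\le B^2\Gamma=O(B^4).$$

Add a new terminal $u'$. Join it to $u$ by one direct edge and, for each $\ell$, by $n_\ell$ internally disjoint paths of length $\ell$. All new edges use $f$. All these connections have odd length, so the graph stays bipartite.

Place $u'$ below $u$ at distance $g=S+1/2+\xi$, where $\xi\in[0,1]$ is to be chosen. Along a path of length $\ell$, take the successive height differences, from the top, to be

$$g_i=g/\ell+\kappa(2i-1-\ell),\qquad1\le i\le\ell.$$

They sum to $g$. For large $n$, all the numbers $g_i\pm1/2$ lie in $[S/(2B)+2,S]$, where $f=w$. Since $g_{i+1}-\kappa=g_i+\kappa$, the interior vertices are poised. The path has drag $w(g/\ell-\kappa\ell)$ on $u$ and the larger pull $w(g/\ell+\kappa\ell)$ on $u'$.

For the direct edge,

$$F^\downarrow=\Big(w-\frac{\nu(1+\xi)}2\Big)(g-\kappa),\qquad F^\uparrow=\Big(w-\frac{\nu\xi}2\Big)(g+\kappa)\ge F^\downarrow+\frac{\nu S}2.$$

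The total drag on $u$ is $G(\xi)=F^\downarrow+w(g\Gamma-\kappa N)$. By (8) and $S\ge cn/B$,

$$\frac{G(\xi)-J}S=\frac{\nu(1-2\xi)}4+O\Big(\frac{B^5}n\Big).$$

Since $\nu\ge c/\sqrt n$, this is positive at $\xi=0$ and negative at $\xi=1$ when $n$ is large. By continuity, some $\xi$ gives $G(\xi)=J$. Then $u$ is poised, and the pull on $u'$ is at least $J+\nu S/2$.

*Part III: Completing the network.* Add stages until $J\ge2\rho BS_{qK+1}$. Each index $k$ is used in (7) at most $1+8\rho B^2/\nu=O(KB^2)$ times. The number of followers is therefore at most

$$n/2+1+O(qK^2B^6)=n/2+1+O(c_1^2n),$$

with implied constants independent of $c_1$. This is at most $n$ when $c_1$ is small.

Call the last terminal $v_1$ and join it to the leader using $f_q$. Redefine the tail of $f_q$ to be $J/(s-\gamma)$ for $J/\omega\le s-\gamma\le J$, and 1 afterwards. Since $J/\omega>S_{qK}+2$, this changes no value used earlier. The function remains continuous and nonincreasing.

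Lemma 4 now applies, with $J\ge J_0(2B)^{qK}$. For large $n$,

$$\ln\big((1-1/\omega)J\big)\ge qK\ge\frac{c_1\sqrt{qn}}{2B^3}.\qquad∎$$

Combining Theorems 1, 4 and 5 gives the main result.

**Corollary 1.** Let $T^*$ be the supremum of $T(1/2)$ over all $h$-schedules, all initial opinions, and all networks of Sections II–III with at most $n$ followers and at most $q$ distinct weight functions. For $h\ge2$, large $n$ and $1\le q\le n$,

$$c\,\frac{\sqrt{qn}}{\log^3n}\le\ln\frac{T^*}h\le C\sqrt{qn\log n}.$$

If $q$ is unrestricted, then $ch\rho^n\le T^*\le Chn^3\rho^n$.

*Remark 3.* Two conventions of [1] differ from ours.

First, both camps are nonempty in [1]. This is arranged by adding one follower that distrusts the leader with constant weight, has no other neighbor, and starts at 0. It never moves.

Second, all agents in [1] update at time 0. For $\theta>1/2$, our examples can be preceded by such a step. Let $\mathcal A(y)$ be the vector of weighted neighbor averages. The continuous map $y\mapsto(y[0]-(1-\theta)\mathcal A(y))/\theta$ sends the cube of radius $R/(2\theta-1)$ into itself. By Brouwer's theorem it has a fixed point, and one synchronous step takes that point to $y[0]$. The lower bounds then hold for $T(\theta-1/2)$.

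## VI. Numerical Example

Take $\rho=2$, $\theta=\eta=1/2$ and $n=3$ in Theorem 4. Then $g_2=1.5$, $g_1=7.5$ and $J=18$. The trajectory begins as follows.

| $t$ | $y_1$ | $y_2$ | $y_3$ | updating followers |
|---|---|---|---|---|
| 0 | 20 | 27 | 29 | $v_1,v_3$ |
| 1 | 19 | 27 | 28 | $v_2$ |
| 2 | 19 | 26 | 28 | $v_1,v_3$ |
| 3 | 18 | 26 | 27 | $v_2$ |

Whenever $v_1$ updates, it differs from $v_2$ by 7 and gives their edge weight 2. Whenever $v_2$ updates, the difference is 8 and the weight is 1. The weight is symmetric at every instant, yet the two agents use different values.

For general $n$, these parameters give $J=6(2^{n-1}-1)$. With 60 followers, Lemma 4 shows that alternating updates need more than $10^{18}$ steps to halve the disagreement. By Theorem 3, synchronous updates on the same network need fewer than $7\times10^5$.

## VII. Conclusion

This paper has bounded the worst-case polarization time of the model of [1] on balanced reciprocal networks. For $h\ge2$, the exponent is $\sqrt{qn}$ up to logarithmic factors when $q\le n$ weight functions are used, and the exponential base is $\rho$ when their number is unrestricted. Polynomial bounds hold when the trust functions have polynomially bounded $LR$, and when updates are synchronous and distrust is constant.

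The lower bounds use tuned functions, initial opinions and schedules, so they make no claim about typical networks or random updates. Two questions remain open: the exact logarithmic factor in Corollary 1, and whether synchronous updates can be superpolynomially slow when steep trust and opinion-dependent distrust occur together.
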